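# REACHABILITY OF DISCRETE-TIME LINEAR SYSTEMS WITH CONVEX CONSTRAINTS: GENERIC SPECTRAL TESTS AND POWER MODES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Constraints turn the reachability of a linear system into a question of convex geometry. For constraints on the input alone, the theory includes the work of Brammer [5], Sontag [15], Son [11], and Bianchini Tiberio and Conti [2]. Conic constraints involving the state lead to convex processes. Strict processes were treated by Aubin, Frankowska and Olech [1] and by Phat and Dieu [12]. Nonstrict ones were treated, under domain conditions, by Kaba and Camlibel [7] and by Eising and Camlibel [6].

The closest work on nonconic constraints is that of Kaba and Camlibel [8]. They assume that the constraint set $\mathcal Y$ is hyperbolic and that its interior meets a certain subspace $\mathcal K(\Sigma)$, and they state spectral conditions for every state to be reachable. These conditions are sufficient but, contrary to what is stated there, not necessary (Remark 4.5). Nor can they be repaired by changing the range of forbidden eigenvalues: two systems with the same dual eigenvalues and eigenvectors can differ in reachability (Example 4.9).

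In this paper we determine when a system that can reach a neighbourhood of the origin can reach every state. None of the following results assumes the interior condition.

- For an arbitrary convex $\mathcal Y$, we give a necessary and a sufficient spectral condition and bound the growth rate of the reachable sets (Theorem 4.3). The bounds coincide when the barrier cone is closed. This shows that the conditions of [8] characterize exponentially fast reachability.
- For an arbitrary convex $\mathcal Y$, a spectral test is necessary and sufficient for all state matrices outside a closed set of measure zero (Theorem 4.4).
- For a hyperbolic $\mathcal Y$ with semialgebraic barrier cone, we give a necessary and sufficient condition for all state matrices (Theorem 4.7). Besides eigenvectors, it involves one new kind of obstruction, which we call a *power mode*. Semialgebraicity cannot be dropped.

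Reaching a neighbourhood of the origin is a conic problem. It has a known spectral solution under the interior condition, and we do not study it further.

Sections 2 and 3 contain the problem and the background. The results are stated in Section 4 and proved in Section 5, and Section 6 concludes.

## 2. Problem formulation

Let $\mathcal Y\subseteq\mathbb R^s$ be convex, not necessarily closed, with $0\in\mathcal Y$. The constrained system $(\Sigma,\mathcal Y)$ is
$$x_{k+1}=Ax_k+Bu_k,\qquad Cx_k+Du_k\in\mathcal Y,$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. We assume that $[C\ \ D]$ is surjective, which can be arranged by replacing $\mathbb R^s$ with its image. Put
$$F(x)=\{Ax+Bu\mid Cx+Du\in\mathcal Y\},\qquad R_\ell=F^\ell(0),\qquad R=\bigcup_{\ell\ge1}R_\ell .$$
The sets $R_\ell$ are convex and increasing, and $F(R)=R$. Let $X$ be the set of initial states of infinite solutions.

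The system is *locally reachable* if $0\in\operatorname{int}R$, *globally reachable* if $R=\mathbb R^n$, and *reachable*, as in [8], if $X\subseteq R$. Our subject is global reachability. Proposition 4.1 relates it to reachability.

## 3. Preliminaries

The letters $c$ and $M$ denote positive constants that may change from line to line.

### 3.1. Convex sets

We write $\mathbb B$ for the closed unit ball. A convex set $\Omega\ni0$ has support function $h_\Omega(q)=\sup_{x\in\Omega}\langle q,x\rangle\ge0$, barrier cone $\Omega^{\rm b}=\{h_\Omega<\infty\}$, and polar cone $\Omega^-=\{h_\Omega=0\}$. It is *hyperbolic* if $\Omega\subseteq\mu\mathbb B+0^+\Omega$ for some $\mu$, where $0^+\Omega$ is the recession cone. In that case $\Omega^{\rm b}=(0^+\Omega)^-$ is closed, and $h_\Omega(q)\le\mu|q|$ on it.

For a convex cone $\mathcal G$, put $\operatorname{lin}\mathcal G=\mathcal G\cap-\mathcal G$. The cone is *pointed* if this subspace is zero. If $\mathcal G$ is closed, some linear functional $\varphi$ vanishes on $\operatorname{lin}\mathcal G$ and is positive on the rest of $\mathcal G$. By compactness, every such functional satisfies
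$$c\operatorname{dist}(g,\operatorname{lin}\mathcal G)\le\varphi(g)\le M\operatorname{dist}(g,\operatorname{lin}\mathcal G)\qquad(g\in\mathcal G).\tag{3.1}$$

### 3.2. Difference inclusions

A *trajectory* of a convex cone $\mathcal G\subseteq\mathbb R^n\times\mathbb R^n$ is a sequence with $(q_k,q_{k+1})\in\mathcal G$ for all $k$. The *spectrum* $\operatorname{sp}\mathcal G$ consists of

- all $\lambda\ge0$ such that $(q,\lambda q)\in\mathcal G$ for some real $q\ne0$, and
- all $\lambda\in\mathbb C$ such that $(q,\lambda q)$ lies in the complexification of $\operatorname{lin}\mathcal G$ for some complex $q\ne0$.

In both cases $\operatorname{Re}(\lambda^kq)$ is a trajectory, and we may take $\operatorname{Re}q\neq0$. A closed cone has a closed spectrum.

### 3.3. Geometric control theory

The strongly reachable subspace $\mathcal T^*$ consists of the states that can be reached from the origin with zero output. Each of them can be so reached in $n$ steps [16]. Thus $\mathcal T^*\subseteq R$. We put $\mathcal K(\Sigma)=\operatorname{im}D+C\mathcal T^*$.

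### 3.4. Sequences

Let $(\sigma f)_k=f_{k+1}$ and $\nabla=1-\sigma$. For real $a$, define
$$(S^af)_N=\sum_{k\ge0}\binom{k+a-1}{k}f_{N+k}.$$
Thus $S=S^1$ takes tail sums, and $\nabla S^af=S^{a-1}f$ whenever $S^af$ converges absolutely. The coefficients are $O((k+1)^{a-1})$, uniformly for bounded $a$. They equal $k^{a-1}(1+O(1/k))/\Gamma(a)$, uniformly for $a$ in compact subsets of $(0,\infty)$.

If $f_k\to0$ and $|\mu|\ge1$, backward substitution gives
$$|f|\le S|(\sigma-\mu)f|.\tag{3.2}$$

The *order* of $f$ is $\operatorname{ord}f=\sup\{a\mid\sum_{k\ge1}k^{a-1}|f_k|<\infty\}$. Sequences of infinite order are called *negligible*. We also use the beta integral
$$\int_0^1\lambda^k(1-\lambda)^{a-1}d\lambda=\Gamma(a)k^{-a}(1+O(1/k))\qquad(a>0).\tag{3.3}$$

### 3.5. Definable sets

"Definable" means first-order definable, with parameters, in the real field expanded by all the functions $t\mapsto t^a$, $a\in\mathbb R$. Semialgebraic sets are definable. We need two results.

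*Miller's theorem* [10]. A definable function of one variable is either eventually zero or asymptotic to $bt^a$ as $t\to\infty$, for some real $a$ and $b\ne0$.

*The Łojasiewicz inequality* [3, Cor. 2.6.7]. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f$ vanishes wherever $g$ does, then $|f|\le M|g|^\theta$ for some $\theta>0$.

## 4. Main results

A *dual solution* is a sequence $(q_k,v_k)$ with
$$q_{k+1}=A^Tq_k-C^Tv_k,\qquad B^Tq_k=D^Tv_k .$$
Its *cost* is $\sum_kh_{\mathcal Y}(v_k)$. Since $[C\ \ D]$ is surjective, $v_k$ is a linear function of $(q_k,q_{k+1})$. For a convex cone $\mathcal C\subseteq\mathbb R^s$, let
$$\mathcal G(\mathcal C)=\{(q,A^Tq-C^Tv)\mid v\in\mathcal C,\ B^Tq=D^Tv\},\qquad\Lambda(\mathcal C)=\operatorname{sp}\mathcal G(\mathcal C).$$
Explicitly, $\lambda\in\Lambda(\mathcal C)$ if the equations
$$(A^T-\lambda I)q=C^Tv,\qquad B^Tq=D^Tv\tag{4.1}$$
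have a solution with $q\ne0$ that is either real, with $\lambda\ge0$ and $v\in\mathcal C$, or complex, with $\operatorname{Re}v,\operatorname{Im}v\in\operatorname{lin}\mathcal C$.

The two statements of the first proposition come from [7, 8]. We include proofs so that nothing depends on the duality formula of [8].

**Proposition 4.1.**

1. *If $\mathcal K(\Sigma)\cap\operatorname{int}\mathcal Y\ne\emptyset$, the system is locally reachable if and only if $\Lambda(\mathcal Y^-)=\emptyset$.*
2. *If $\mathcal K(\Sigma)+\mathcal Y=\mathbb R^s$, it is reachable if and only if it is globally reachable.*

The next proposition extends the classical support function criterion for input constraints.

**Proposition 4.2.** *A locally reachable system is globally reachable if and only if it has no dual solution of finite cost with $q_0\ne0$. For a locally reachable system, every dual solution of finite cost is absolutely summable.*

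### 4.1. Arbitrary convex constraints

The equation $B^Tq=D^Tv$ is solvable for $q$ exactly when $v\perp D\ker B$. We therefore put $\mathcal Y^{\rm e}=\mathcal Y^{\rm b}\cap(D\ker B)^\perp$ and
$$\Lambda_{\rm b}=\Lambda(\mathcal Y^{\rm b})=\Lambda(\mathcal Y^{\rm e}),\qquad\Lambda_{\rm c}=\Lambda(\operatorname{cl}\mathcal Y^{\rm e}).$$
Let $\rho_{\rm b}\ge\rho_{\rm c}$ be the infima of $|\lambda|$ over these sets, with $\inf\emptyset=\infty$. If $\mathcal Y^{\rm b}$ is closed, the two spectra agree. Finally, let $r_\ell=\sup\{r\ge0\mid r\mathbb B\subseteq R_\ell\}$.

**Theorem 4.3.** *Suppose that the system is locally reachable.*

1. *If $\rho_{\rm b}<1$, it is not globally reachable.*
2. *If $\rho_{\rm c}\ge1$ and $1\notin\Lambda_{\rm c}$, it is globally reachable.*
3. *We have $\max(1,\rho_{\rm c})\le\liminf r_\ell^{1/\ell}\le\limsup r_\ell^{1/\ell}\le\max(1,\rho_{\rm b})$.*

The gap between the first two statements is exceptional, whatever the shape of $\mathcal Y$.

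**Theorem 4.4.** *Fix $B,C,D$ and $\mathcal Y$. There is a closed set $\mathcal N\subset\mathbb R^{n\times n}$ of Lebesgue measure zero such that, for $A\notin\mathcal N$, the system is globally reachable if and only if it is locally reachable and $\rho_{\rm b}\ge1$. Moreover, $\rho_{\rm b}=\rho_{\rm c}$ for almost every $A$.*

**Remark 4.5.** Under the hypotheses of [8, Thm. 4.4], its conditions 3(a,b) say that $\Lambda(\mathcal Y^-)=\emptyset$. By Lemma 5.2 below, its conditions 3(c,d) say that $\rho_{\rm b}>1$. Hence the four conditions hold exactly when $r_\ell$ grows at least exponentially.

They are not necessary for $R=\mathbb R^n$. The system $x_{k+1}=x_k+u_k$ with $|u_k|\le1$ has $R=\mathbb R$ and $1\in\Lambda_{\rm b}$. The discrepancy comes from the proof of [8, Thm. 4.2], where the polar of $\mathcal Y^\ell$ is taken to be a product of polars. This replaces $\sum_kh_{\mathcal Y}(v_k)\le1$ by $\max_kh_{\mathcal Y}(v_k)\le1$.

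**Example 4.6.** The set $\mathcal N$ cannot be omitted. Take $A=\operatorname{diag}(a_1,a_2)$ with distinct $a_i\in(0,1)$, $B=D=I$, and $C=0$. Let $\mathcal Y$ be the closed convex set whose support function is $v_1^2/v_2+v_2^2/v_1$ on the open positive quadrant and $\infty$ at all other $v\neq0$. Then $\mathbb B\subseteq\mathcal Y$, $\Lambda_{\rm b}=\emptyset$, and $\Lambda_{\rm c}=\{a_1,a_2\}$. By Proposition 4.2, global reachability fails exactly when $a_1^2<a_2$ and $a_2^2<a_1$.

### 4.2. Hyperbolic constraints

For hyperbolic $\mathcal Y$, Theorem 4.3 leaves open only the case $\rho_{\rm b}=1\in\Lambda_{\rm b}$.

A *power mode of length $r$* is a pair of real vector functions
$$q(\lambda)=\sum_{i=1}^r(1-\lambda)^{\alpha_i}q^{(i)}\not\equiv0,\qquad v(\lambda)=\sum_{i=1}^r(1-\lambda)^{\alpha_i}v^{(i)},\qquad\alpha_i>0,$$
that satisfies (4.1) for all $\lambda\in(0,1)$ and has
$$\int_0^1\lambda^kv(\lambda)\,d\lambda\in\mathcal Y^{\rm b}\quad\text{for all large }k.$$
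Only the moments of $v$ have to lie in the barrier cone. Its values need not.

**Theorem 4.7.** *Suppose that $\mathcal Y$ is hyperbolic and $\mathcal Y^{\rm b}$ is semialgebraic. The system is globally reachable if and only if all of the following conditions hold:*

(a) *it is locally reachable;*

(b) *$\Lambda_{\rm b}$ does not meet the open unit disc;*

(c) *there is no power mode.*

*The equivalence remains true if (c) is restricted to lengths at most $(2n+1)(n+1)^2$. If $\mathcal Y^{\rm b}$ is polyhedral, in particular if $\mathcal Y$ is bounded or polyhedral, then (b) implies (c).*

If $\mathcal Y$ has interior points and $\mathcal K(\Sigma)+\mathcal Y=\mathbb R^s$, then $\mathcal K(\Sigma)+\operatorname{int}\mathcal Y=\mathbb R^s$. Both parts of Proposition 4.1 then apply.

**Corollary 4.8.** *Under the hypotheses of Theorem 4.7, suppose also that $\operatorname{int}\mathcal Y\ne\emptyset$ and $\mathcal K(\Sigma)+\mathcal Y=\mathbb R^s$. The system is reachable if and only if $\Lambda(\mathcal Y^-)=\emptyset$ and (b) and (c) hold.*

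**Example 4.9.** Consider
$$x_1^+=u_1,\qquad x_2^+=x_1+u_2,\qquad(u_1,u_2,-x_2)\in\mathcal Y=\mathbb B+\mathcal C^-,$$
where $\mathcal C$ is a closed convex cone. The system is locally reachable, $\mathcal Y$ is hyperbolic, and $\mathcal Y^{\rm b}=\mathcal C$. The dual solutions are $q_k=(a_k,a_{k+1})$, $v_k=(a_k,a_{k+1},a_{k+2})$, for arbitrary scalar sequences $a$.

For $v_1>0$ write $\xi=(v_1-v_2)/v_1$ and $\zeta=(v_1-2v_2+v_3)/v_1$. Given $\theta>1$, take
$$\mathcal C=\mathcal C_\theta=\{0\}\cup\{v\in\mathbb R^3_{\ge0}\mid v_1>0,\ v_3\le v_1,\ \zeta\ge\theta\xi^2\}.$$
Since $\mathcal K(\Sigma)^\perp\cap\mathcal C=\{0\}$, we have $\mathcal K(\Sigma)+\mathcal Y=\mathbb R^3$. For every $\theta$ we have $\Lambda_{\rm b}=\{1\}$, with the single eigenray spanned by $q=(1,1)$, $v=(1,1,1)$.

A power mode has the form $v(\lambda)=a(\lambda)(1,\lambda,\lambda^2)$. If $\alpha>0$ is its least exponent, then (3.3) shows that its moments satisfy
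$$\zeta/\xi^2\to\frac{\alpha+2}{\alpha+1}<2.$$
So none exists for $\theta\ge2$, while for $\theta<2$ we can take $a(\lambda)=(1-\lambda)^\alpha$ with $\alpha$ small. Therefore *the system is reachable if and only if $\theta\ge2$*.

**Example 4.10.** Theorem 4.7 fails without semialgebraicity. In the same system, let $a_k=1/(k\log^2k)$, and let $\mathcal C$ be the closed convex cone generated by $(a_k,a_{k+1},a_{k+2})$, $k\ge k_0$. Along these generators $\zeta/\xi^2\to2$. For large $k_0$ we thus have $\mathcal C\subseteq\mathcal C_{3/2}$, so (a) and (b) hold. Since $a$ is summable, global reachability fails.

Fix $\theta\in(1,2)$. All but finitely many generators satisfy $\zeta\ge\theta\xi^2\ge\theta(2\xi_0\xi-\xi_0^2)$ for every $\xi_0$. The others have $\zeta>0$, so they satisfy the same linear inequality when $\xi_0$ is small. Hence $\zeta\ge\theta\xi^2$ at all points of $\mathcal C$ with small $\xi>0$. As $\theta<2$ is arbitrary, (c) holds as well.

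## 5. Proofs

We start with three lemmas. The first two rest on familiar ideas from the duality and spectral theory of convex processes [1, 6, 14].

**Lemma 5.1.** *Let $\Omega\ni0$ be convex. Whenever $B^Tq=D^Tv$,*
$$h_{F(\Omega)}(q)\le h_{\mathcal Y}(v)+h_\Omega(A^Tq-C^Tv).$$
*If the left side is finite, and either $0\in\operatorname{int}\Omega$ or $(C\Omega+\operatorname{im}D)\cap\operatorname{int}\mathcal Y\ne\emptyset$, then some $v$ with $B^Tq=D^Tv$ gives equality.*

*Proof.* The inequality follows from
$$\langle q,Ax+Bu\rangle=\langle v,Cx+Du\rangle+\langle A^Tq-C^Tv,x\rangle.\tag{5.1}$$
The number $h_{F(\Omega)}(q)$ is the support function of $(\Omega\times\mathbb R^m)\cap[C\ \ D]^{-1}\mathcal Y$ at $(A^Tq,B^Tq)$. Under either hypothesis, one of these two sets contains an interior point of the other, so their relative interiors meet. The support function of the intersection is then the infimal convolution of the two support functions, and the infimum is attained [13, Thm. 16.4]. The first support function is finite only at points $(q',0)$, where it equals $h_\Omega(q')$. The second is finite only at points $(C^Tv,D^Tv)$, where it equals $h_{\mathcal Y}(v)$. ∎

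In particular, every dual solution satisfies
$$h_{R_\ell}(q_k)\le\sum_{j=0}^{\ell-1}h_{\mathcal Y}(v_{k+j}).\tag{5.2}$$

**Lemma 5.2.** *Let $q$ be a trajectory of a closed convex cone $\mathcal G$, with $q_0\ne0$. Put $l_k=\operatorname{dist}((q_k,q_{k+1}),\operatorname{lin}\mathcal G)$.*

1. *If $q_k\to0$ and $\operatorname{sp}\mathcal G$ misses the open unit disc, then no $q_k$ vanishes, $|q|\le MS^{n+1}l$, $\limsup l_k^{1/k}=1$, and $1\in\operatorname{sp}\mathcal G$.*
2. *If $q_k=O(\theta^k)$ with $\theta>0$, then $\operatorname{sp}\mathcal G$ contains a point of modulus at most $\theta$.*

*Proof. 1:* As $\mathcal G$ is closed and $0\notin\operatorname{sp}\mathcal G$, compactness gives
$$|q|\le M|q'|\qquad\text{for all }(q,q')\in\mathcal G.\tag{5.3}$$
So no $q_k$ vanishes.

Let $[N_0\ \ N_1]$ be the orthogonal projection onto $(\operatorname{lin}\mathcal G)^\perp$. Let $p$ be the greatest common divisor of the $n\times n$ minors of $N_0+zN_1$. Then $p\ne0$, $\deg p\le n$, and the roots of $p$ lie in $\operatorname{sp}\mathcal G$. Cramer's rule and Bézout's identity give a polynomial matrix $E$ with $E(z)(N_0+zN_1)=p(z)I$. Hence, for some $d\ge n$,
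$$|(p(\sigma)q)_k|\le M\sum_{j=0}^{d-1}l_{k+j}.\tag{5.4}$$
Applying (3.2) once for each root of $p$ yields $|q|\le MS^{n+1}l$.

Put $\lambda=\limsup l_k^{1/k}\le1$. If $\lambda=0$, the last bound gives $|q_k|^{1/k}\to0$, contrary to (5.3). So $\lambda>0$. It remains to prove that $\lambda\in\operatorname{sp}\mathcal G$, since this forces $\lambda=1$.

Suppose not. The kernel of $T(q,q')=q'-\lambda q$ then meets $\mathcal G$ only at $0$. Therefore $T\mathcal G$ is closed, and for $g\in\mathcal G$ we have $Tg\in\operatorname{lin}T\mathcal G$ exactly when $g\in\operatorname{lin}\mathcal G$. By Section 3.1 there is a vector $x$ such that $s_k=\langle x,q_k\rangle$ and $f_k=s_{k+1}-\lambda s_k$ satisfy $cl_k\le f_k\le Ml_k$.

Write $p(z)=p(\lambda)+\tilde p(z)(z-\lambda)$, where $p(\lambda)\ne0$. Then $p(\lambda)s=p(\sigma)s-\tilde p(\sigma)f$, and (5.4) gives $|s_k|\le M\sum_{j<d}f_{k+j}$. In particular, $\limsup|s_k|^{1/k}\le\lambda$. It also follows that the nondecreasing sequence $t_k=\lambda^{-k}s_k$ satisfies
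$$t_{k+d}-t_k\ge c|t_k|.$$
If some $t_k$ is positive, $t$ grows exponentially, contradicting the bound on $s$. Otherwise $t$ decays exponentially, contradicting $\limsup f_k^{1/k}=\lambda$.

*2:* For $\theta'>\theta$, the sequence $\theta'^{-k}q_k$ is an exponentially decaying trajectory of the cone $\{(q,q')\mid(q,\theta'q')\in\mathcal G\}$. By the first part, $\operatorname{sp}\mathcal G$ has a point of modulus less than $\theta'$. Now let $\theta'\downarrow\theta$. ∎

The third lemma is the main step towards Theorem 4.7. Its induction is a form of facial reduction [4]. Karimov, Ouaknine and Worrell [9] use a related quotient construction to find exponential-polynomial runs of polyhedral loops.

Let $W=\bigoplus_aW_a$ be an orthogonal decomposition of a Euclidean space, indexed by finitely many reals $a\ge1$. Let $\Pi$ be the projection onto $W_1$, which may be zero. For $t>0$ and $\kappa<1$, let $\Delta_t$ and $\Gamma_\kappa$ act on $W_a$ as the scalars $t^a$ and $\Gamma(a-\kappa)$. Fix a subspace $V\subseteq W$ and put $U_\kappa=\Gamma_\kappa V$. Note that a subspace invariant under all $\Delta_t$ is the sum of its intersections with the $W_a$.

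**Lemma 5.3.** *Let $\mathcal Q\subseteq W$ be a definable closed convex cone, invariant under all $\Delta_t$, such that $\operatorname{cl}\Pi\mathcal Q$ is pointed. Suppose that a sequence $e$ in $\mathcal Q$ has the following properties.*

(H1) *$\Pi e$ is absolutely summable, and $\operatorname{ord}\langle y,e\rangle=a$ for every nonzero $y\in W_a$.*

(H2) *There are $\gamma,\eta_0\in(0,1)$ and numbers $\beta_N$ with $\sum_NN^{\gamma-1}\beta_N<\infty$ such that, for $N\ge1$ and $0<\eta\le\eta_0$,*
$$u(\eta,N):=\sum_{k\ge1}k^{-1-\eta}\Delta_ke_{N+k}\quad\text{satisfies}\quad\operatorname{dist}(u(\eta,N),U_\eta)\le\beta_N .$$

*Then for each $\varepsilon\in(0,1)$ there is a sum $\phi(t)=\sum_\nu t^{\kappa_\nu}u_\nu$ of at most $\dim W$ terms such that*

- *$|\kappa_\nu|\le\varepsilon$ and $u_\nu\in U_{\kappa_\nu}$;*
- *$\Pi u_\nu=0$ whenever $\kappa_\nu\ge0$;*
- *$\phi(t)+t^{-\varepsilon}\mathbb B\subseteq\mathcal Q$ for all large $t$.*

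*Proof.* We use induction on $\dim W$, the case $W=\{0\}$ being trivial. The span of $\mathcal Q$ is invariant, so it equals $W$ by (H1). Thus $\mathcal Q$ has interior points.

*Case 1: $\mathcal Q$ is pointed and $\mathcal Q\cap U_0\cap\ker\Pi=\{0\}$.* By compactness,
$$|u|\le M\big(|\Pi u|+\operatorname{dist}(u,U_\eta)\big)$$
for all $u\in\mathcal Q$ and all small $\eta$. By (H1) and (H2), $u(\eta,N)$ therefore stays bounded as $\eta\downarrow0$. Since $\mathcal Q$ is pointed, (3.1) and monotone convergence show that the series $u(0,N)$ converges absolutely. Passing to the limit gives $\operatorname{dist}(u(0,N),U_0)\le\beta_N$.

We claim that $U_0$ meets $\operatorname{int}\mathcal Q$. Otherwise some $y=\sum_ay_a\ne0$, with $y_a\in W_a$, is orthogonal to $U_0$ and nonnegative on $\mathcal Q$. Setting $j=N+k$ and rearranging nonnegative terms, we get
$$\infty>\sum_NN^{\gamma-1}\langle y,u(0,N)\rangle\ge\sum_{j\ge2}j^{\gamma-1}\cdot\frac1j\sum_{k=1}^{j-1}\langle y,\Delta_ke_j\rangle .$$
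Here $0\le\langle y,\Delta_ke_j\rangle=\sum_ab_a(k/j)^a$, where $b_a=j^a\langle y_a,e_j\rangle$. As functions of $b$, the Riemann sums $j^{-1}\sum_{k<j}|\sum_ab_a(k/j)^a|$ converge uniformly on the unit sphere to the norm $\int_0^1|\sum_ab_as^a|\,ds$. So they are at least $c\sum_a|b_a|$ for large $j$. It follows that
$$\sum_jj^{a+\gamma-1}|\langle y_a,e_j\rangle|<\infty$$
for every $a$. This contradicts (H1) and proves the claim.

By continuity there are $\kappa\in[-\varepsilon,0)$ and $u\in U_\kappa\cap\operatorname{int}\mathcal Q$. Scale $u$ so that $u+\mathbb B\subseteq\mathcal Q$, and take $\phi(t)=t^\kappa u$.

*Case 2: the remaining possibilities.* We first find an invariant subspace $\{0\}\neq Z\subseteq\ker\Pi$ and a vector $w\in U_\varepsilon$ that is interior to $\mathcal Q\cap Z$ relative to $Z$.

If $\mathcal Q$ is not pointed, take $Z=\operatorname{lin}\mathcal Q$ and $w=0$. Here $\Pi Z=\{0\}$ because $\operatorname{cl}\Pi\mathcal Q$ is pointed. Otherwise choose $0\ne u\in\mathcal Q\cap U_0\cap\ker\Pi$, let $Z$ be the span of the vectors $\Delta_su$, and form the fractional integral
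$$w=\int_0^1s^{-\varepsilon-1}(1-s)^{\varepsilon-1}\Delta_su\,ds=\Gamma(\varepsilon)\,\Gamma_\varepsilon\Gamma_0^{-1}u\in U_\varepsilon .$$
Every nonzero functional on $Z$ that is nonnegative on $\mathcal Q\cap Z$ is positive at $w$. So $w$ is an interior point.

Let $\pi$ be the orthogonal projection onto $Z^\perp$. It commutes with $\Delta_t$ and $\Gamma_\kappa$, and $\Pi\pi=\Pi$. Hence the data $Z^\perp$, $\pi V$, $\operatorname{cl}\pi\mathcal Q$ and $\pi e$ satisfy the hypotheses of the lemma.

Let $Q_\tau$ be the set of $x'\in Z^\perp$ with $|x'|\le\tau$ whose closed $\tau^{-1}$-neighbourhood in $Z^\perp$ lies in $\operatorname{cl}\pi\mathcal Q$. It is a compact subset of the interior of $\pi\mathcal Q$, where the convex function
$$x'\mapsto\min\{|x|\mid x\in\mathcal Q,\ \pi x=x'\}$$
is continuous. The maximum of this function on $Q_\tau$ is finite and definable in $\tau$. By Miller's theorem it is at most $\tau^p$ for some $p\ge1$ and all large $\tau$.

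Apply the induction hypothesis with $\varepsilon'=\varepsilon/(3p)$. Lift each coefficient of the resulting sum from $\pi U_{\kappa_\nu}$ to $U_{\kappa_\nu}$, which does not change its image under $\Pi$. Call the lifted sum $\psi(t)$.

For large $t$, each $x\in\psi(t)+t^{-\varepsilon}\mathbb B$ satisfies $|x|=O(t^{\varepsilon'})$ and $\pi x\in Q_\tau$ with $\tau=t^{2\varepsilon'}$. Consequently $x=x^*+z$, with $x^*\in\mathcal Q$, $z\in Z$ and $|z|=O(t^{2\varepsilon/3})$. For large $t$ this gives $z+t^\varepsilon w\in\mathcal Q$. So $\phi(t)=\psi(t)+t^\varepsilon w$ has the required properties. ∎

### 5.1. Proof of Proposition 4.1

*1:* A point of $\Lambda(\mathcal Y^-)$ gives a dual solution of zero cost with $q_0\ne0$. By (5.2), $q_0\in R^-$, so $0\notin\operatorname{int}R$.

Conversely, if $0\notin\operatorname{int}R$, choose $0\ne q_0\in R^-$. Since $\mathcal T^*\subseteq R=F(R)$, repeated use of Lemma 5.1 gives a dual solution with $v_k\in\mathcal Y^-$ and $q_k\in R^-\subseteq(\mathcal T^*)^\perp$. Choose $x\in\mathcal T^*$ and $u$ with $y=Cx+Du\in\operatorname{int}\mathcal Y$. By (5.1),
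$$c|v_k|\le-\langle v_k,y\rangle=-\langle q_k,Ax+Bu\rangle .$$
Thus $|q_{k+1}|\le M|q_k|$, and Lemma 5.2 gives $\Lambda(\mathcal Y^-)\ne\emptyset$.

*2:* It suffices to show that $X+\mathcal T^*=\mathbb R^n$, for then $X\subseteq R$ implies $\mathbb R^n=\frac12(X+\mathcal T^*)\subseteq R$.

Given $\xi_0\in\mathbb R^n$, choose recursively $t_k\in\mathcal T^*$ and $u_k$ with $C(\xi_k+t_k)+Du_k\in\mathcal Y$, and put $\xi_{k+1}=A(\xi_k+t_k)+Bu_k$. For each $k$, take a zero-output solution $(z^k_j,w^k_j)$ that is zero before time $k-n$, starts from the origin at that time, and reaches $t_k$ at time $k$. The states $\xi_j+\sum_{k\ge j}z^k_j$ and inputs $u_j+\sum_{k>j}w^k_j$ then form an infinite constrained solution. Its initial state lies in $\xi_0+\mathcal T^*$. ∎

### 5.2. Proof of Proposition 4.2

If a dual solution with $q_0\ne0$ has finite cost, (5.2) gives $h_R(q_0)<\infty$, so $R\ne\mathbb R^n$. Conversely, if $R\ne\mathbb R^n$, choose $q_0\ne0$ with $h_R(q_0)<\infty$. Repeated use of Lemma 5.1 with $\Omega=R$ gives a dual solution of cost at most $h_R(q_0)$.

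Finally, some $R_L$ contains a simplex around the origin, so $h_{R_L}(q)\ge c|q|$. Summing (5.2) over $k$, with $\ell=L$, proves summability. ∎

### 5.3. Proof of Theorem 4.3

A point $\lambda\in\Lambda_{\rm b}$ gives a dual solution with $q_0\ne0$ and $h_{\mathcal Y}(v_k)\le M|\lambda|^k$. In the complex case this holds because $h_{\mathcal Y}$ is finite and sublinear on $\operatorname{lin}\mathcal Y^{\rm b}$. By (5.2), statement 1 and the upper bound in statement 3 follow.

Statement 2 follows from Proposition 4.2 and the first part of Lemma 5.2, applied to $\mathcal G=\mathcal G(\operatorname{cl}\mathcal Y^{\rm e})$.

For the lower bound, fix $L$ with $r_L>0$. Clearly $\liminf r_\ell^{1/\ell}\ge1$. Let $1<\theta<\rho_{\rm c}$. We claim that all finite trajectories of $\mathcal G$ satisfy $|q_N|\ge c\theta^N|q_0|$.

If not, take finite trajectories along which $\theta^{-N}|q_N|/|q_0|\to0$, and in each choose $j$ maximizing $\theta^{-j}|q_j|$. By (5.3), $N-j\to\infty$. A diagonal limit of the sequences $(q_{j+k}/|q_j|)_k$ is an infinite trajectory that starts at a unit vector and is bounded by $\theta^k$. This contradicts the second part of Lemma 5.2.

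If $h_{R_{L+N}}(q_0)$ is finite, $N$ applications of Lemma 5.1 give a finite trajectory with
$$h_{R_{L+N}}(q_0)\ge h_{R_L}(q_N)\ge c\theta^N|q_0|.$$
Hence $r_{L+N}\ge c\theta^N$. ∎

### 5.4. Proof of Theorem 4.4

Let $\mathcal H=\{(q,v)\mid B^Tq=D^Tv,\ v\in\mathcal Y^{\rm e}\}$, a cone that does not depend on $A$. Its closure is obtained by replacing $\mathcal Y^{\rm e}$ with $\operatorname{cl}\mathcal Y^{\rm e}$, because the solution space of $B^Tq=D^Tv$ projects onto $(D\ker B)^\perp$. Put
$$\mathcal W=\operatorname{span}\mathcal H,\qquad\mathcal L=\operatorname{lin}\operatorname{cl}\mathcal H,\qquad T_{A,\lambda}(q,v)=(A^T-\lambda I)q-C^Tv .$$
A nonzero vector of $\mathcal W$, or of its complexification, that is annihilated by $T_{A,\lambda}$ has $q\ne0$.

For $r>0$ let $P_r=\{A\mid\rho_{\rm b}<r\}$ and $\mathcal N_r=\{A\mid\rho_{\rm c}\le r\}\setminus\operatorname{int}P_r$. Taking limits of normalized solutions of (4.1) shows that $\mathcal N_r$ is closed. We prove that it is null. The first assertion then follows from Theorem 4.3 with $\mathcal N=\mathcal N_1$, and the second by taking all rational $r$.

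*Suppose that $\dim\mathcal L\ge n$.* The map $T_{A,0}$ is injective on $\mathcal L\cap\{q=0\}$, and by the choice of $A$ it can be prescribed freely on a complement in $\mathcal L$. So $T_{A,0}\mathcal L=\mathbb R^n$ outside a proper algebraic set of matrices, which we discard.

If $\dim\mathcal W>n$, the kernel of $T_{A,0}$ in $\mathcal W$ has positive dimension. It meets the relative interior $\operatorname{ri}\mathcal H$, since $\operatorname{ri}\mathcal H+\mathcal L=\operatorname{ri}\mathcal H$. It therefore contains a nonzero point of $\mathcal H$. So $\rho_{\rm b}=0$ on the whole remaining open set of matrices.

If $\dim\mathcal W=n$, then $\mathcal H=\mathcal L$, and both spectra consist of the roots of the nonzero polynomial $\det(T_{A,\lambda}|_{\mathcal L})$. Roots of modulus less than $r$ persist under small perturbations. Replacing $A$ by $A+tI$ translates the roots, so only finitely many $t$ give a root of modulus $r$. By Fubini's theorem, $\mathcal N_r$ is null.

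*Suppose that $\dim\mathcal L<n$.* Consider the complex matrices $A$ for which some $T_{A,\lambda}$ has a kernel on the complexification of $\mathcal L$. They form a constructible set of dimension at most $(\dim\mathcal L-1)+1+(n^2-n)<n^2$. We discard its real points, which form a null set.

The map $(A,g,\lambda)\mapsto T_{A,\lambda}g$, for $g=(q,v)\in\mathcal W$ with $q\ne0$ and real $\lambda$, is a submersion. By Sard's theorem, after discarding another null set, $0$ is a regular value of $(g,\lambda)\mapsto T_{A,\lambda}g$.

For each remaining $A\in\mathcal N_r$, there are $\lambda\in[0,r]$ and $g=(q,v)\in\operatorname{cl}\mathcal H$ with $q\ne0$ and $T_{A,\lambda}g=0$. Choose $g_1\in\operatorname{ri}\mathcal H$, put $\mu=r/2-\lambda$, and choose $E_1$ with $E_1^Tq=\mu q-T_{A,\lambda}g_1$. For $|E-E_1|<\varepsilon$ and $0<t<\varepsilon$,
$$T_{A+tE,\lambda+t\mu}(g+tg_1)=t(E-E_1)^Tq+O(t^2)=O(\varepsilon t).$$
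The implicit function theorem gives an exact zero for the matrix $A+tE$, of the form
$$\big(g+t(g_1+O(\varepsilon)),\ \lambda+t(\mu+O(\varepsilon))\big).$$
For small $\varepsilon$ it lies in $\operatorname{ri}\mathcal H\times(0,r)$. Thus $\operatorname{int}P_r$ contains an open truncated cone with vertex $A$, and $A$ is not a density point of $\mathcal N_r$. By Lebesgue's density theorem, $\mathcal N_r$ is null. ∎

### 5.5. Proof of Theorem 4.7

Conditions (a) and (b) are necessary by Theorem 4.3. The moments of a power mode form a dual solution. By (3.3), it is absolutely summable and has $q_k\ne0$ for large $k$. By hyperbolicity, a tail of it has finite cost. So (c) is necessary too.

Suppose that $\mathcal Y^{\rm b}$ is given by finitely many inequalities $\langle y,v\rangle\le0$, and consider a power mode. By (3.3), $\langle y,v(\lambda)\rangle$ has, for $\lambda$ near $1$, the sign that its moments have for large $k$. Hence every $\lambda<1$ close to $1$ belongs to $\Lambda_{\rm b}$. This proves the last assertion.

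Now assume that (a) and (b) hold and that $R\ne\mathbb R^n$. We construct a power mode of the stated length. By Proposition 4.2, the closed semialgebraic cone $\mathcal G=\mathcal G(\mathcal Y^{\rm b})$ has an absolutely summable trajectory $q$ with $q_0\ne0$.

*Step 1: a trajectory of finite order.* Take $\varphi$ as in (3.1) and put $l_k=\varphi(q_k,q_{k+1})$. Suppose that $T=S^{n+3}l$ satisfies $T\le MS|q|$. Lemma 5.2 then gives $T\le MS^{n+2}l=M\nabla T$. So $T$, and hence $l$, decays exponentially, contrary to the same lemma.

There are therefore indices $N_j$ with $T_{N_j}\ge2^j(S|q|)_{N_j}$. Replace $q$ by
$$\sum_{j\ge1}2^{-j}\frac{\sigma^{N_j}q}{(S|q|)_{N_j}}.$$
This is again an absolutely summable trajectory, and now $(S^{n+3}l)_0=\infty$. Thus $\operatorname{ord}l<\infty$.

*Step 2: a homogeneous limit cone.* The absolutely summable sequence $e_k=(q_k,q_{k+1},|(q_k,q_{k+1})|)$ lies in the pointed closed semialgebraic convex cone
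$$\mathcal P=\{(g,\tau)\mid g\in\mathcal G,\ |g|\le\tau\}\subset\mathbb R^{2n+1}.$$
The functionals $f$ with $\operatorname{ord}f(e)\ge a$ form a chain of subspaces. A basis adapted to this chain gives coordinates $x^i$ and orders $\omega_i=\operatorname{ord}e^i\in[1,\infty]$ such that
$$\operatorname{ord}\sum_ib_ie^i=\min\{\omega_i\mid b_i\ne0\}.$$
From now on we use the Euclidean structure of these coordinates. Let $W_a$ be the span of the coordinate axes of order $a<\infty$, and let $W=\bigoplus_aW_a$. By Step 1, $\varphi$, regarded as a functional of $(g,\tau)$, does not vanish on $W$.

Let $e'$ be the projection of $e$ onto $W$, so that $e-e'$ is negligible. On bounded parts of $\mathcal P$, the Łojasiewicz inequality bounds the distance to $\mathcal P\cap W$ by a constant times a power of the distance to $W$. Hence $\operatorname{dist}(e'_k,\mathcal P\cap W)$ is negligible.

Put $\mathcal Q_t=\Delta_t(\mathcal P\cap W)$. For each $x\in W$, the function $t\mapsto\operatorname{dist}(x,\mathcal Q_t)$ is bounded and definable, so it converges as $t\to\infty$. Distance functions are 1-Lipschitz, so the convergence is locally uniform in $x$. The limit is the distance function of a definable closed convex cone $\mathcal Q$. Applying Miller's theorem to the largest error on the unit ball gives $\delta\in(0,1/2]$ such that, for large $t$,
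$$|\operatorname{dist}(x,\mathcal Q_t)-\operatorname{dist}(x,\mathcal Q)|\le Mt^{-\delta}|x|.\tag{5.5}$$
Since $\Delta_s\mathcal Q_t=\mathcal Q_{st}$, the cone $\mathcal Q$ is invariant. Since $t\Delta_t^{-1}\to\Pi$, we have $\Pi\mathcal Q\subseteq\mathcal P$, so $\operatorname{cl}\Pi\mathcal Q$ is pointed.

Define $\bar e_k\in\mathcal Q$ by letting $\Delta_k\bar e_k$ be the point of $\mathcal Q$ nearest to $\Delta_ke'_k$. By (5.5), $|\Delta_k(\bar e_k-e'_k)|$ is at most $Mk^{-\delta}|\Delta_ke'_k|$ plus a negligible term. Therefore
$$\operatorname{ord}(\bar e^i-e^i)\ge\omega_i+\delta\qquad(\omega_i<\infty),\tag{5.6}$$
and $\bar e$ satisfies (H1).

*Step 3: the linear relations.* Let $\mathbf V$ be the $\mathbb R(z)$-space of $W$-valued rational functions that have the form $(q,(1-z)q,\tau)$ in the original coordinates. It has dimension at most $n+1$, and is defined by $n$ equations of degree at most one in $z$. Its Plücker coordinates $p_J$, with respect to the $x^i$, can thus be taken to be polynomials of degree at most $n$.

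Choose $J$ so that $p_J(z)\prod_{j\in J}z^{-\omega_j}$ has the least leading exponent as $z\downarrow0$. By Cramer's rule, $\mathbf V$ is given by
$$x^i=\sum_{j\in J}r_{ij}(z)x^j\quad(i\notin J,\ \omega_i<\infty),\qquad r_{ij}=\pm\frac{p_{(J\setminus\{j\})\cup\{i\}}}{p_J}.$$
The choice of $J$ implies, after decreasing $\delta$, that there are real numbers $\xi_{ij}$, possibly zero, with
$$r_{ij}(z)=z^{\omega_i-\omega_j}\big(\xi_{ij}+O(z^\delta)\big).\tag{5.7}$$
Let $V=\{b\in W\mid b^i=\sum_{j\in J}\xi_{ij}b^j\text{ for }i\notin J\}$. We verify (H2) for $\bar e$, with $\eta_0=1/2$, $\gamma=\delta/2$, and a constant multiple of
$$\beta_N=N^{-3\delta/4}+\sum_{j:\,\omega_j<\infty}\ \sum_{k\ge0}(k+1)^{\omega_j-\delta-1}|e^j_{N+k}| .$$
Interchanging the sums shows that
$$\sum_NN^{\delta/2-1}\beta_N\le M+M\sum_j\sum_{k\ge1}k^{\omega_j-\delta/2-1}|e^j_k|<\infty .$$

Fix $i\notin J$ with $\omega_i<\infty$. The form $x^i-\sum_jr_{ij}x^j$ is an $\mathbb R(z)$-combination of the components of $q'-(1-z)q$ and of the coordinates of infinite order. Clear all denominators by a polynomial $z^L(1+O(z))$, substitute $z=\nabla$, and apply the result to $e$. The components of $q'-(1-z)q$ contribute zero. So we obtain a negligible sequence
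$$f=\sum_{j\in J\cup\{i\}}\sum_d c_{dj}\nabla^de^j .$$
Here $c_{Li}=1$, and for $j\in J$ the coefficient with $d=L+\omega_i-\omega_j$ is $-\xi_{ij}$. (If this $d$ is not a nonnegative integer, then $\xi_{ij}=0$.) By (5.7), all other terms have $d\ge L+\omega_i-\omega_j+\delta$.

Put $a=L+\omega_i-\eta$, $a_0=\lceil L+\omega_i\rceil$, and $\hat f=\sum c_{dj}S^{a-d}e^j$. As $a-d<\omega_j$, each of these series converges absolutely and tends to zero. Moreover $\nabla^{a_0}\hat f=S^{a-a_0}f$, with $a-a_0\in[-2,0]$. By (3.2), $|\hat f|\le MS^{a_0+1}|f|$, which is a negligible bound independent of $\eta$. Separating the leading terms of $\hat f$ gives, uniformly in $\eta$,
$$(S^{\omega_i-\eta}e^i)_N-\sum_{j\in J}\xi_{ij}(S^{\omega_j-\eta}e^j)_N=O(\beta_N).$$
So the vector $b\in W$ with coordinates $b^j=(S^{\omega_j-\eta}e^j)_N$ is within $O(\beta_N)$ of $V$.

By the coefficient estimates of Section 3.4,
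$$\sum_{k\ge1}k^{-1-\eta}\Delta_ke'_{N+k}=\Gamma_\eta b+O(\beta_N).$$
Replacing $e'$ by $\bar e$ changes the $j$th coordinate by at most $\sum_{k>N}k^{\omega_j-1}|\bar e^j_k-e^j_k|$. By (5.6), this is $O(N^{-3\delta/4})$. Hence (H2) holds.

*Step 4: the power mode.* Apply Lemma 5.3 with $\varepsilon<\delta/2$, chosen also so that $\varepsilon<\omega_i-1$ whenever $\omega_i>1$. Write the coefficients of $\phi$ as $u_\nu=\Gamma_{\kappa_\nu}b_\nu$, with $b_\nu\in V$. Normalize the Plücker coordinates so that $p_J=z^dp_0$ with $p_0(0)=1$. Define $W$-valued functions by
$$x_\nu^j(z)=p_0(z)z^{\omega_j-\kappa_\nu-1}b_\nu^j\quad(j\in J),\qquad x_\nu^i(z)=\sum_{j\in J}r_{ij}(z)x_\nu^j(z)\quad(i\notin J).$$
Their sum $x(z)$ has the form $(q,(1-z)q,\tau)$. Each pair $(\nu,j)$ contributes at most $n+1$ powers of $z$. So $x$ involves at most $(2n+1)(n+1)^2$ powers.

By (5.7), every coordinate satisfies
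$$x^i_\nu(z)=z^{\omega_i-\kappa_\nu-1}\big(b_\nu^i+O(z^\delta)\big).$$
All exponents that occur are positive. For $\omega_i>1$ this follows from the choice of $\varepsilon$. For $\omega_i=1$ it holds because $\delta>\kappa_\nu$, and either $\kappa_\nu<0$ or $b^i_\nu=0$.

Let $\tilde e_k=\int_0^1\lambda^kx(1-\lambda)\,d\lambda$. By (3.3),
$$\Delta_k\tilde e_k=\phi(k)+O(k^{\varepsilon-\delta}),$$
and the error is $o(k^{-\varepsilon})$. For large $k$, the ball in $W$ of radius $k^{-\varepsilon}/2$ about $\Delta_k\tilde e_k$ therefore lies in $\mathcal Q$. Its points have norm $O(k^\varepsilon)$, so by (5.5) they are all within $o(k^{-\varepsilon})$ of $\mathcal Q_k$. The centre must then be interior to $\mathcal Q_k$. Otherwise a separating hyperplane would give a point of the ball at distance at least $k^{-\varepsilon}/2$ from $\mathcal Q_k$.

Thus $\tilde e_k$ is interior to $\mathcal P\cap W$, relative to $W$, for all large $k$. Since $\varphi$ is nonnegative on $\mathcal P$ and nonzero on $W$, we get $\varphi(\tilde e_k)>0$.

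Write $x(1-\lambda)=(q(\lambda),\lambda q(\lambda),\tau(\lambda))$. We have shown that $q\not\equiv0$ and that the moments of $(q(\lambda),\lambda q(\lambda))$ eventually lie in $\mathcal G$. By (3.3), a finite sum of powers whose moments eventually vanish is zero. Hence $(q(\lambda),\lambda q(\lambda))$ lies in the subspace $\mathcal G(\mathbb R^s)$ for all $\lambda$. It therefore determines, linearly, a function $v(\lambda)$ satisfying (4.1), and the moments of $v$ eventually lie in $\mathcal Y^{\rm b}$. The pair $(q,v)$ is the required power mode. ∎

## 6. Conclusion

For an arbitrary convex constraint set, eigenvalues decide the passage from local to global reachability for almost every state matrix. For hyperbolic sets with semialgebraic barrier cone, eigenvalues and power modes of bounded length decide it for every state matrix. Neither result needs an interior condition.

Two questions remain open here. We give no algorithm for finding power modes, whose exponents are real parameters. Also, when $A\in\mathcal N$ and neither Theorem 4.3 nor Theorem 4.7 applies, our only exact criterion is the series test of Proposition 4.2. Example 4.6 shows that a finite criterion for nonhyperbolic sets would have to account for multiplicative relations between eigenvalues.
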